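# Model Size and Unambiguous Computation in Probabilistic Logic Programming under the Distribution Semantics

Claude

*Autonomous unpublished manuscript*

## Abstract

A Logic Program with Annotated Disjunctions (LPAD) has bounded term-size when each of its worlds has finitely many true atoms. We ask whether a model that is small can also be found quickly. We consider a fixed range-restricted LPAD with rational annotations that receives its input as a fact.

Suppose that every world has a two-valued well-founded model of size polynomial in the input. We show that such programs generate exactly the distributions that can be sampled in polynomial time with an oracle in UP ∩ coUP. Acyclic programs with two negative literals already generate all of them, while stratified programs generate exactly the polynomial-time samplable ones. Thus, keeping the output distribution and a polynomial model size, every such program can be made acyclic, and all of them can be made stratified if and only if P = UP ∩ coUP.

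We then assume only that the model is almost surely two-valued and finite. We present an exact sampler with a UP oracle whose expected time is bounded, up to a constant factor, by a moment of the model size. The oracle can be removed for all such programs if and only if UP ⊆ RP. For normal programs, finite two-valued models can always be computed in time polynomial in their size if and only if P = UP.

## 1 Introduction

Under the distribution semantics (Sato 1995), a probabilistic logic program describes a random normal program, called a world. With function symbols a world has infinitely many ground clauses, so some restriction is needed before queries can be evaluated. Poole (1997) asked for acyclic programs. Riguzzi and Swift (2013), working with LPADs (Vennekens et al. 2004), replaced acyclicity by a condition on the well-founded models of the worlds, called bounded term-size. Their Theorem 1 identifies it with having finitely many true atoms. Their algorithm PITA addresses the fixed-order dynamically stratified programs of this class, and they propose to extend it to all sound programs, those whose worlds have two-valued models.

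Finiteness says nothing about cost. A large model obviously takes long to produce, but it is less clear what to expect of a small one. For a fixed definite range-restricted program, bottom-up evaluation derives only true atoms, and so it takes time polynomial in the size of the model. With negation, an evaluation may visit many atoms that turn out to be false. Is this extra work avoidable, and at which notion of stratification does it stop being so?

In this paper we answer both questions, for range-restricted programs, in terms of unambiguous computation. If the models are two-valued and of polynomial size, there are two levels of expressive power:

| Programs | Distributions generated | Languages decided by normal programs |
|---|---|---|
| negation-free; stratified | polynomial-time samplable | P |
| acyclic; locally stratified; fixed-order dynamically stratified; sound | polynomial-time samplable with a UP ∩ coUP oracle | UP ∩ coUP |

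The whole gap is therefore crossed by acyclic programs, and the weaker notions of stratification add nothing further. For instance, there is one acyclic program whose model, given an integer in binary, has polynomial size and contains the prime factorization of that integer. The construction places a verifier inside a loop through negation. If the verifier accepts at most one witness, the loop is absent from the ground program.

We also treat LPADs whose models are only almost surely two-valued and finite, as happens for a Markov chain run until absorption. For these we present an exact sampler whose expected time is controlled by a moment of the model size. It uses a UP oracle, which is dispensable exactly when UP ⊆ RP.

The paper is organized as follows. Section 2 recalls the semantics, and Section 3 defines the classes of programs. Section 4 introduces certificates for models. Section 5 presents the program transformation behind the lower bounds. Section 6 characterizes programs with models of polynomial size, and Section 7 deals with almost surely finite models. Section 8 discusses related work and Section 9 concludes. The proofs are in the Appendices.

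## 2 The Distribution Semantics for Programs with Inputs

An LPAD $T$ is a finite set of clauses

$$H_1:\alpha_1\vee\dots\vee H_n:\alpha_n\leftarrow L_1,\dots,L_k,$$

where the $H_i$ are atoms and the $L_j$ are literals. Throughout the paper we assume that:

- the $\alpha_i$ are positive rationals with sum 1, so that a *null* head is written explicitly;
- $T$ is *range-restricted*: every variable of a clause occurs in a positive body literal.

A program is *normal* if every clause has one head.

The language of $T$ consists of the symbols in $T$, a constant $\varepsilon$, and unary function symbols $0$ and $1$. Binary strings are thus terms, and we write $bY$ for $b(Y)$. For a string $x$, let $T_x=T\cup\{in(x)\}$. The program $T$ is always fixed, and constants and polynomials may depend on it.

A *composite choice* $\kappa$ picks one head for each member of some set of ground instances of clauses. Two composite choices are *compatible* if they agree wherever both are defined. A *selection* $\sigma$ picks a head for every ground instance of $T_x$, and so determines a ground normal program, the *world* $w_\sigma$. In a random selection the choices are independent and follow the annotations. Every finite composite choice is therefore contained in $\sigma$ with positive probability.

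We write $M_\sigma$ for the set of true atoms in the well-founded model of $w_\sigma$. If that model is two-valued, then $M_\sigma$ is the only stable model of $w_\sigma$ (Van Gelder et al. 1991). The *size* $\|M\|$ of a set of atoms is the total number of symbol occurrences in it. Note that $\|M_\sigma\|>|x|$, since $in(x)$ is true.

A *sampler* is a Turing machine that can roll a fair die with a fixed number of sides. A *polynomial-time sampler* halts in polynomial time on every sequence of rolls. A family $(\mu_x)$ of distributions on strings is *polynomial-time samplable*, possibly with an oracle, if such a machine has output distribution exactly $\mu_x$ on every input $x$.

The class UP (Valiant 1976) consists of the NP languages that have a verifier accepting at most one witness for each input. By padding, the length of the witness may be taken to be a fixed polynomial in the length of the input.

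## 3 Model Size and Stratification of LPADs

### 3.1 Conditions on the Size of Models

**Definition 1 (Model-size conditions).** An LPAD $T$

- has *polynomial model-size* if there is a polynomial $p$ such that, for every $x$, every world $w_\sigma$ of $T_x$ has a two-valued well-founded model and $\|M_\sigma\|\le p(|x|)$;
- is *almost surely finite* if, for every $x$, with probability 1 the well-founded model of $w_\sigma$ is two-valued and $M_\sigma$ is finite.

Both conditions include two-valuedness. The programs that are sound and of bounded term-size on every input lie between the two classes. A normal program has only one world, so it is almost surely finite exactly when it is sound and of bounded term-size on every input.

**Definition 2 (Generated distributions).** An LPAD $T$ *generates* the family $(\mu_x)$ if, for every $x$, each world of $T_x$ has exactly one true atom with predicate $out$, and the last argument of this atom is a string with distribution $\mu_x$. A normal program *decides* a language $L$ if this string is $1$ for $x\in L$ and $0$ otherwise.

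### 3.2 Notions of Stratification

The *dependency graph* of $T$ has an edge from each head atom of a ground instance to each atom in its body. The edge is *negative* if the body atom is negated. Facts contribute no edges, so the graph does not depend on the input.

**Definition 3 (Stratification).** Let $\lambda$ range over maps from ground atoms to natural numbers.

- $T$ is *acyclic* if some $\lambda$ decreases strictly along every edge.
- $T$ is *explicitly stratified* if some $\lambda$ computable in polynomial time never increases along an edge and decreases strictly along every negative edge.
- $T$ is *stratified* if the latter $\lambda$ can be chosen to depend only on the predicate.

A program has *no local variables* if every variable of a clause occurs in each of its head atoms. In an acyclic program without local variables, every ground atom depends on finitely many atoms, so the worlds are finitely recursive in the sense of Baselice et al. (2009).

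The worlds of an acyclic program are locally stratified. They are therefore fixed-order dynamically stratified (Sagonas et al. 2001), and have two-valued well-founded models (Przymusinski 1989). Acyclicity requires only that $\lambda$ exists, and we shall see that computing $\lambda$ can be the whole difficulty.

## 4 Representing Models by Means of Certificates

For a finite set $M$ of ground atoms, let $Act(M)$ be the set of ground instances of $T_x$ whose bodies are true in $M$.

**Definition 4 (Certificate).** Let $M$ be finite, and let $\kappa$ be a composite choice defined exactly on $Act(M)$. For each member of $Act(M)$, form the definite clause consisting of the head chosen by $\kappa$ and the positive body. The pair $(M,\kappa)$ is a *certificate* for $x$ if $M$ is the least model of these clauses. Its size is $\|M\|$. A selection $\sigma$ *contains* the certificate if $\kappa\subseteq\sigma$.

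Ground instances are named by binary strings. Certificates are coded canonically, by sorted lists.

**Lemma 1.** *Let $T$ be an LPAD.*

1. *There is a nondecreasing polynomial $h$ with the following property. If $|x|\le s$ and $\|M\|\le s$, then $Act(M)$ has at most $h(s)$ members, each with a name of at most $h(s)$ bits. In time polynomial in $s$ one can list them and test whether $(M,\kappa)$ is a certificate.*
2. *A finite set $M$ is a stable model of $w_\sigma$ if and only if $\sigma$ contains a certificate $(M,\kappa)$.*
3. *If $T$ is almost surely finite, then distinct certificates for $x$ have incompatible composite choices. In particular, every selection contains at most one certificate.*

Part 3 covers every selection, including the exceptional ones of probability 0. This will allow us to make oracle calls on worlds that are far from random.

A sampler cannot hand its whole selection to an oracle, because the selection is infinite. Instead it keeps a finite part $\rho\subseteq\sigma$, initially empty, and repeats the following *reading round*:

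1. Obtain a certificate $(M,\kappa)$ with $\kappa$ compatible with $\rho$.
2. Add to $\rho$ the choices of $\sigma$ on all instances in $Act(M)$.
3. If now $\kappa\subseteq\rho$, output $M$ and stop.

A choice of $\sigma$ is made by rolling the die when it is first needed. The number of sides is a common denominator of the annotations.

**Lemma 2.** *Let $T$ be almost surely finite and let $\sigma$ contain the certificate $(M^*,\kappa^*)$. However the certificates in step 1 are obtained, the procedure stops within $|\kappa^*|+1$ rounds and outputs $M^*$.*

This is the argument by which Blum and Impagliazzo (1987), Hartmanis and Hemachandra (1987) and Tardos (1989) turn certificates into decision trees. Our task will be to carry out step 1 with an unambiguous oracle, although many certificates may be compatible with $\rho$.

## 5 Program Transformation

The transformation turns a search problem with at most one solution into an acyclic program. We first show the idea on a ground program.

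**Example 1.** Let $y$ be a string of length $m$, and let $\bar b$ denote the complement of a bit $b$. Take the following clauses, for all bits $b$ and all strings $Y$ shorter than $m$:

$$\begin{array}{ll}
guess(\varepsilon). & guess(bY)\leftarrow guess(Y),\ \neg tail(\bar bY).\\
tail(y)\leftarrow guess(y). & tail(Y)\leftarrow tail(bY).
\end{array}$$

A guess is extended by one bit when the opposite extension is not a suffix of the solution.

For $y=01$, the atom $tail(0)$ depends only on $tail(00)$ and $tail(10)$, which have no clauses. Hence $guess(1)$ is true, and then so is $guess(01)$. This makes $tail(01)$ and $tail(1)$ true, which blocks all other guesses.

In general the true atoms are $guess(Y)$ and $tail(Y)$ for the $m+1$ suffixes $Y$ of $y$. The two predicates are recursive through negation, but the ground program is acyclic.

The example mentions $y$ in a clause. We now replace that clause by the computation of a verifier, which recognizes $y$ without revealing it.

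### 5.1 Machines as Clauses

A *stack machine* has finitely many states and finitely many stacks of bits. Each state carries at most one instruction, and the final state carries none. An instruction does one of three things:

- it pushes a bit;
- it pops a stack and branches on the result;
- it moves to one of $d$ states by rolling the die.

Inputs and outputs occupy the first stacks, and the other stacks are empty at the start and in the final state. Stack machines simulate Turing machines with polynomial overhead.

We use one predicate for each state. Its arguments are a tuple $V$ of passive variables, a clock, and the stacks. If one tick changes the clock from $\gamma$ to $\gamma'$, the instructions become

$$\begin{array}{ll}
\text{push:} & q'(V;\gamma';\dots,bX_j,\dots)\leftarrow q(V;\gamma;\dots,X_j,\dots).\\[2pt]
\text{pop:} & q_b(V;\gamma';\dots,X_j,\dots)\leftarrow q(V;\gamma;\dots,bX_j,\dots).\qquad(b=0,1)\\
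& q_\varepsilon(V;\gamma';\dots,\varepsilon,\dots)\leftarrow q(V;\gamma;\dots,\varepsilon,\dots).\\[2pt]
\text{roll:} & q_1(V;\gamma';\vec X):\tfrac1d\vee\dots\vee q_d(V;\gamma';\vec X):\tfrac1d\leftarrow q(V;\gamma;\vec X).
\end{array}$$

An *open clock* has $\gamma=U$ and $\gamma'=1U$.

A *budgeted clock* has $\gamma=(U,1W)$ and $\gamma'=(1U,W)$. With a budgeted clock we also add the clause $end(V;\gamma';\vec X)\leftarrow end(V;\gamma;\vec X)$ for the final state, so that the machine idles until its budget is spent.

### 5.2 The Program

The transformation takes three ingredients:

- a polynomial-time sampler $\mathcal S$;
- a polynomial-time relation $R$ such that every string $z$ has at most one *witness* $y$ with $R(z,y)$, and $|y|=m(|z|)$ for a fixed polynomial $m$;
- a polynomial-time function $g$ on pairs of strings.

We build three stack machines with disjoint sets of states.

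- $\mathcal B$ is deterministic. On any pair of strings $(z,y)$, it reaches its final state if and only if $R(z,y)$, and then all its stacks are empty. It has a budgeted clock and passive variables $Z,Y$.
- $\mathcal C$ is deterministic and computes $g(z,y)$. It has a budgeted clock and no passive variables.
- $\mathcal A$ runs $\mathcal S$ on $x$ to obtain a string $z$, and ends with $z$ and $1^m$ on its first two stacks, where $m=m(|z|)$. It has an open clock and no passive variables. It runs in polynomial time, but we pad it so that its number $t$ of steps is at least the running time of $\mathcal B$ and $\mathcal C$ on every $(z,y)$ with $|y|=m$.

The program $T(\mathcal S,R,g)$ consists of the clauses of these machines and the following ones, where $b$ ranges over $\{0,1\}$:

$$\begin{array}{rrcl}
(1)& start_{\mathcal A}(\varepsilon;X,\vec\varepsilon)&\leftarrow& in(X).\\
(2)& guess(U,Z,K,\varepsilon)&\leftarrow& end_{\mathcal A}(U;Z,K,\vec\varepsilon).\\
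(3)& guess(U,Z,K,bY)&\leftarrow& guess(U,Z,1K,Y),\ \neg tail(U,Z,K,\bar bY).\\
(4)& start_{\mathcal B}(Z,Y;\varepsilon,W;Z,Y,\vec\varepsilon)&\leftarrow& guess(W,Z,\varepsilon,Y).\\
(5)& tail(U,Z,\varepsilon,Y)&\leftarrow& end_{\mathcal B}(Z,Y;U,\varepsilon;\vec\varepsilon).\\
(6)& tail(U,Z,1K,Y)&\leftarrow& tail(U,Z,K,bY).\\
(7)& start_{\mathcal C}(\varepsilon,W;Z,Y,\vec\varepsilon)&\leftarrow& tail(W,Z,\varepsilon,Y).\\
(8)& out(U,O)&\leftarrow& end_{\mathcal C}(U,\varepsilon;O,\vec\varepsilon).
\end{array}$$

The argument $K$ counts the bits that remain to be guessed. The only term-building symbols are $\varepsilon$, $0$ and $1$, so every ground term is a string.

**Lemma 3.** *The LPAD $T(\mathcal S,R,g)$ is range-restricted and acyclic, has no local variables, and has two negative literals. It is normal if $\mathcal S$ does not roll. There is a polynomial $p$ such that the following hold for every input $x$.*

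1. *Each selection $\sigma$ determines a run of $\mathcal A$, and its result $z$ is distributed as the output of $\mathcal S$ on $x$.*
2. *$M_\sigma$ is finite for every $\sigma$.*
3. *If $z$ has a witness $y$, then $\|M_\sigma\|\le p(|x|)$, and the only true $out$ atom is $out(1^t,g(z,y))$, where $t$ is the length of the run. If $z$ has no witness, then no $out$ atom is true.*

The intuition for acyclicity is as follows. A path in the dependency graph can cross the clauses of $\mathcal B$ from end to start only along an accepting computation. Passing through a negative literal then changes one bit of the candidate. A second crossing would thus exhibit a second witness.

## 6 Expressive Power of Programs with Polynomial Model-Size

We begin with the case in which the order of evaluation is known.

**Theorem 1.** *For a family $(\mu_x)$, the following are equivalent.*

- *(a) It is generated by an explicitly stratified LPAD of polynomial model-size.*
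- *(b) It is generated by a negation-free acyclic LPAD of polynomial model-size without local variables.*
- *(c) It is polynomial-time samplable.*

*For normal programs, the languages decided under (a) or (b) are exactly those in P.*

The next theorem is our main result.

**Theorem 2.** *For a family $(\mu_x)$, the following are equivalent.*

- *(a) It is generated by an LPAD of polynomial model-size.*
- *(b) It is generated by an acyclic LPAD of polynomial model-size that has two negative literals and no local variables.*
- *(c) It is polynomial-time samplable with an oracle in UP ∩ coUP.*

*For normal programs, the languages decided under (a) or (b) are exactly those in UP ∩ coUP.*

The implication from (a) to (b) is an unconditional normal form. Under polynomial model-size, every class between the acyclic and the sound programs generates the same distributions. These classes include the locally stratified and the fixed-order dynamically stratified programs. The remaining step, down to stratified programs, is equivalent to a collapse of complexity classes.

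**Corollary 1.**

1. *Every family generated by an LPAD of polynomial model-size is also generated by a stratified LPAD of polynomial model-size if and only if P = UP ∩ coUP.*
2. *Consider the task of estimating the probability of a given ground atom in $T_x$ within additive error $1/4$, with success probability at least $2/3$. It can be done in randomized polynomial time for every $T$ of polynomial model-size if and only if UP ∩ coUP ⊆ BPP.*

**Example 2.** Let $R(z,y)$ say that $y$ is the padded, nondecreasing list of the prime factors of the integer $z$. Strings that do not denote an integer greater than 1 are given a fixed witness. This relation is decidable in polynomial time (Agrawal et al. 2004), and every $z$ has exactly one witness.

Take $\mathcal S(x)=x$ and $g(z,y)=y$. Lemma 3 gives an acyclic normal program of polynomial model-size whose $out$ atom holds the factorization of the input. By Theorem 1, a polynomial-time level mapping for this program would give a polynomial-time factoring algorithm.

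## 7 Sampling Almost Surely Finite Programs

We now drop the polynomial bound and measure time against the size of the model itself. Step 1 of the reading round becomes harder, because a fixed completion of $\rho$ may have an enormous model, or no finite model at all.

A random completion behaves like the true selection, but it is an infinite object. However, certificates of size at most $s$ are mutually incompatible, and each involves at most $h(s)$ choices. The probability of containing one of them is therefore unchanged if the choices are only $h(s)$-wise independent. Such choices can be described by a small circuit, which can be passed to an oracle.

**Theorem 3.** *Let $T$ be an almost surely finite LPAD. There are a constant $c$ and a sampler with an oracle in UP such that, on every input $x$, the sampler halts with probability 1, its output is distributed exactly as $M_\sigma$, and its expected running time is at most*

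$$c\cdot\mathbb E\big[\|M_\sigma\|^c\big].$$

The moment may be infinite. Termination and exactness hold in that case too. The next theorem determines when the oracle can be removed.

**Theorem 4.**

1. *P = UP if and only if, for every normal program that is sound and of bounded term-size on every input, the model can be computed deterministically in time polynomial in its size.*
2. *UP ⊆ RP if and only if, for every almost surely finite LPAD, the conclusion of Theorem 3 holds without an oracle.*

*Both equivalences remain true if the programs are required to be normal, acyclic and without local variables.*

The lower bound in part 1 needs only the answer to one ground query. Hence, unless P = UP, no deterministic method answers ground queries in time polynomial in the size of the query and the model, for all the programs that PITA addresses. The condition P ≠ UP is equivalent to the existence of injective one-way functions in the worst-case sense (Grollmann and Selman 1988).

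## 8 Related Work

The closest work is that of Riguzzi and Swift (2013; 2014). The later paper studies programs with finite well-founded models, and analyses the termination and cost of tabling with subgoal abstraction. Our results differ in two ways. They concern all algorithms, and their parameter is the size of the true atoms alone. Finitely ground programs (Calimeri et al. 2008) and the decidable classes of Asuncion et al. (2019) control the grounding of a program. Example 1 shows that this can be exponentially larger than the model.

Without a bound on model size, acyclic programs compute all total recursive functions (Apt and Bezem 1991), and locally stratified programs define the hyperarithmetic sets (Blair et al. 1995). Without function symbols, the well-founded model of a fixed program is computable in polynomial time (Van Gelder et al. 1991). Theorem 2 places programs with function symbols and small models between these extremes.

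Cozman and Mauá (2017) classify exact inference for function-free probabilistic programs. For a fixed program, they obtain PP-completeness both in the acyclic case and under the well-founded semantics. The distinction found here concerns the production of a single model, which is the basic step of Monte Carlo inference (Kimmig et al. 2011).

Several of our tools are known. Guessing a unique object and checking it underlies the connection that Kolaitis (1990) established between implicit definability and UP ∩ coUP. Guessing through negation is standard under the stable model semantics (Marek and Truszczyński 1999), and the place of factoring in UP ∩ coUP is due to Fellows and Koblitz (1992). The sources of Lemma 2 were given in Section 4. Sampling a consistent completion and then reading the positions it uses is a strategy of Impagliazzo and Rudich (1989). To our knowledge, the acyclic encoding of Lemma 3 and the characterizations in Theorems 2–4 are new.

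## 9 Conclusion and Future Works

This paper has determined the cost of finding the finite model that bounded term-size provides, for range-restricted programs with two-valued models. For models of polynomial size the relevant class is UP ∩ coUP, and for time measured against the model it is UP. In both cases the full difficulty is present in acyclic programs. What makes polynomial-size models easy to produce is an order of evaluation that can be computed, as in Theorem 1.

Two questions remain. The first concerns programs with polynomially many true or undefined atoms, for which the uniqueness in Lemma 1 is lost. The second concerns bounded term-size queries, where only the part of the model relevant to a query is bounded. Our upper bounds do not cover either case.

## Appendix A. Proof of the Lemmas on Certificates (Section 4)

**Proof of Lemma 1.**

(1) Let a clause have $k$ positive body literals. By range restriction, an instance in $Act(M)$ is determined by the $k$ atoms of $M$ that match them. So there are at most $s^k$ such instances, and every variable is bound to a subterm of an atom of $M$. The instances can be listed by trying all matches and checking the negative literals. The least model of the resulting ground definite program is computable in polynomial time.

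(2) Let $P$ be the reduct of $w_\sigma$ with respect to $M$. Let $P'$ consist of the clauses of $P$ whose bodies are contained in $M$. Then $P'$ is the definite program of Definition 4 for the restriction of $\sigma$ to $Act(M)$.

If $M$ is the least model of $P$, then derivations in $P$ use only clauses of $P'$, so $M$ is the least model of $P'$.

Conversely, let $M$ be the least model of $P'$. Then $M$ is closed under $P$, and so contains the least model of $P$. The reverse inclusion holds because $P'\subseteq P$.

(3) Let $(M,\kappa)$ and $(M',\kappa')$ be certificates with $\kappa$ and $\kappa'$ compatible. A random selection contains the finite composite choice $\kappa\cup\kappa'$ with positive probability. Hence some selection containing it gives a world with a two-valued well-founded model. This world has only one stable model, so $M=M'$ by part 2. Then $\kappa$ and $\kappa'$ have the same domain, and being compatible they are equal. ∎

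**Proof of Lemma 2.** A round that obtains $(M^*,\kappa^*)$ stops and outputs $M^*$.

Suppose that a round obtains another certificate $(M,\kappa)$. By Lemma 1(3), $\kappa$ and $\kappa^*$ disagree on some instance. Thus $\kappa\not\subseteq\sigma$, and the round does not stop. Both $\kappa$ and $\kappa^*$ are compatible with the value of $\rho$ at the start of the round, so $\rho$ was undefined on that instance. The round therefore adds a new element of $\kappa^*$ to $\rho$. This can happen at most $|\kappa^*|$ times. ∎

## Appendix B. Proof of the Correctness of the Transformation (Section 5)

**Proof of Lemma 3.** Inspection of the clauses shows that the program is range-restricted and has no local variables. Its only negative literals are those in the two clauses (3), and only roll instructions produce disjunctions.

*Acyclicity.* Since there are no local variables, every vertex of the dependency graph has finitely many outgoing edges. By König's lemma it suffices to exclude infinite paths, for then the length of the longest path from an atom is a level mapping.

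Divide the atoms into five layers, in this order:

1. $out$ atoms;
2. atoms of $\mathcal C$;
3. $guess$ atoms, $tail$ atoms and atoms of $\mathcal B$;
4. atoms of $\mathcal A$;
5. $in$ atoms.

No edge leads to an earlier layer, and there are no edges within layer 1 or layer 5. An edge between two atoms of the same machine shortens the first clock argument. An infinite path must therefore end up in layer 3.

In layer 3, an edge between $guess$ atoms shortens the last argument, and an edge between $tail$ atoms shortens the third argument. The remaining edges are those within $\mathcal B$ and those leading

- from $guess$ to $tail$, by (3);
- from $tail$ to $\mathcal B$, by (5);
- from $\mathcal B$ to $guess$, by (4).

So an infinite path goes round the cycle $tail,\mathcal B,guess$ infinitely often. All these edges preserve the argument $Z$. Call its value $z$.

Consider a segment that starts at $tail(\cdot,z,\varepsilon,y)$, continues through atoms of $\mathcal B$, and leaves them by (4). The passive variables are preserved, so it arrives at $guess(\cdot,z,\varepsilon,y)$. Read backwards, the atoms of $\mathcal B$ in the segment form a computation from the initial configuration on $(z,y)$ to the final state. Hence $R(z,y)$.

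The path continues through $guess$ atoms whose last arguments are suffixes of $y$. It leaves them at some suffix $bY$, moving to a $tail$ atom with last argument $\bar bY$. Each edge given by (6) then prepends a bit, until the path reaches $tail(\cdot,z,\varepsilon,y')$. The string $y'$ has the suffix $\bar bY$, so $y'\ne y$. The next passage through $\mathcal B$ gives $R(z,y')$, which contradicts the uniqueness of witnesses.

*Part 1.* The atoms of $\mathcal A$ are defined by definite clauses from $in(x)$. In each world, the true ones are the configurations of a single run. Different steps of the run have different clocks, and so use different ground instances. The rolls are therefore independent and uniform. Let the run have $t$ steps and end with $z$ and $1^m$.

*Part 2.* The set $M_\sigma$ is contained in the least model of the program obtained from $w_\sigma$ by erasing the negative literals. That model has fewer than $2^{m+1}$ $guess$ atoms. Each complete guess starts a computation of $\mathcal B$ with at most $t+1$ configurations. Only a witness can then produce $tail$ atoms, atoms of $\mathcal C$ or an $out$ atom, and it produces finitely many. So $M_\sigma$ is finite. If $z$ has no witness, no $out$ atom is true.

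*Part 3.* Let $y$ be the witness of $z$. Let $y_j$ be $y$ without its first $j$ bits, so that $y_0=y$ and $y_m=\varepsilon$. Let $M$ consist of:

- $in(x)$ and the $t+1$ configurations of $\mathcal A$;
- $guess(1^t,z,1^j,y_j)$ and $tail(1^t,z,1^j,y_j)$, for $0\le j\le m$;
- the configurations of $\mathcal B$ and of $\mathcal C$ on $(z,y)$, including idle steps, with clocks $(1^i,1^{t-i})$ for $0\le i\le t$;
- $out(1^t,g(z,y))$.

We check that $M$ is exactly the set of heads of the clauses of $w_\sigma$ whose bodies are true in $M$.

The input fact, clause (1) and the clauses of $\mathcal A$ give the first group. Clause (2) gives the $guess$ atom with $j=m$.

For $j<m$, write $y_j=by_{j+1}$, and consider the two clauses (3) applied to $guess(1^t,z,1^{j+1},y_{j+1})$. The one that prepends $b$ has the negated atom $tail(1^t,z,1^j,\bar by_{j+1})$. This atom is not in $M$, so the clause gives $guess(1^t,z,1^j,y_j)$. The other has the negated atom $tail(1^t,z,1^j,y_j)$. This atom is in $M$, so the clause gives nothing.

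Clause (4) starts $\mathcal B$ on $(z,y)$ alone. The machine accepts within $t$ steps and idles until its clock is $(1^t,\varepsilon)$. Clauses (5) and (6) then give exactly the listed $tail$ atoms. In the same way, clause (7), the clauses of $\mathcal C$ and clause (8) give the remaining atoms.

By induction on levels, an acyclic program has only one set of atoms with the property just checked. The stable model $M_\sigma$ has this property, so $M=M_\sigma$. Finally, $M$ has $O(t+m+1)$ atoms, each of size $O(|x|+t+m+1)$, and both $t$ and $m$ are polynomially bounded in $|x|$. ∎

## Appendix C. Proof of the Characterization Theorems (Section 6)

**Proof of Theorem 1.**

(b) ⇒ (a). Take $\lambda=0$.

(c) ⇒ (b). Let $\mathcal A$ be a stack machine for the sampler, with an open clock. Take its clauses, clause (1), and

$$out(U,O)\leftarrow end_{\mathcal A}(U;O,\vec\varepsilon).$$

As in Appendix B, this program is acyclic. The true atoms of a world are the input fact, the configurations of one run, and one $out$ atom.

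(a) ⇒ (c). The sampler maintains a set $J$ of atoms, initially empty. At each step it lists $Act(J)$ and makes the choices of $\sigma$ on those instances for which they have not yet been made. Call an instance in $Act(J)$ *eligible* if its chosen head is not in $J$. The sampler adds to $J$ the chosen head of an eligible instance, taking one of least level. It stops when no instance is eligible.

Write $M=M_\sigma$. We first show:

(∗) *If $J\subseteq M$ and $A\in M\setminus J$, then some eligible instance has a chosen head of level at most $\lambda(A)$.*

Among the atoms of $M\setminus J$ of least level, let $A'$ be one derived earliest in the bottom-up construction of $M$ from its reduct. Consider the instance that first derives $A'$. Its positive body atoms are derived earlier and have level at most $\lambda(A')$, so they are in $J$. Its negated atoms are outside $M$, and hence outside $J$. So it is eligible, which proves (∗).

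Now suppose that $J\subseteq M$ and that the sampler adds $H$. The positive body of the instance used is contained in $M$. If one of its negated atoms $A$ were in $M$, then $A\in M\setminus J$ and $\lambda(A)<\lambda(H)$. By (∗), this would contradict the choice of $H$. So the body is true in $M$, and $H\in M$.

Thus $J\subseteq M$ throughout, and by (∗) we have $J=M$ at the end. There are at most $\|M\|$ steps. Each takes polynomial time, by Lemma 1(1) and the assumption on $\lambda$. The sampler outputs the last argument of the $out$ atom.

Both translations turn normal programs into deterministic machines and conversely, which gives the statement about P. ∎

**Proof of Theorem 2.** The implication (b) ⇒ (a) is immediate.

(a) ⇒ (c). For a finite composite choice $\rho$, let $\sigma_\rho$ extend $\rho$ by choosing the first head everywhere else. By hypothesis and Lemma 1, $\sigma_\rho$ contains exactly one certificate, and its size is at most $p(|x|)$. Pad the codes of such certificates to a fixed length polynomial in $|x|$, and let

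$$L_T=\{(x,\rho,i): \text{bit } i \text{ of the code of the certificate contained in } \sigma_\rho \text{ is } 1\}.$$

Ill-formed triples can be recognized in polynomial time. For a well-formed triple, the code can be checked in polynomial time, and it is the unique witness of either membership or non-membership. Hence $L_T\in$ UP ∩ coUP.

Use $L_T$ to obtain the certificate of $\sigma_\rho$ in step 1 of each reading round. By Lemma 2, after at most $h(p(|x|))+1$ rounds the sampler has $M_\sigma$ itself. It then outputs the last argument of the $out$ atom.

(c) ⇒ (b). Let a polynomial-time sampler use an oracle $L\in$ UP ∩ coUP. Fix unambiguous verifiers for $L$ and for its complement. Let $\mathcal S$ make in advance all the rolls $r$ that the sampler could need on $x$, and output $z=\langle x,r\rangle$.

Let $R(z,y)$ hold when $z$ is such a pair and $y$ lists, in order, an answer and a witness for that answer for each oracle query in the run on $x$ with rolls $r$. The list must be canonically coded and padded to a fixed polynomial length. The relation is decided in polynomial time by simulating the run with the listed answers and checking each witness.

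By induction on the queries, the listed answers must be the correct ones, and each has exactly one witness. So each well-formed $z$ has exactly one $y$, and other strings have none. Let $g(z,y)$ be the output of the run. By Lemma 3, $T(\mathcal S,R,g)$ has all the required properties.

For the last statement, let $L\in$ UP ∩ coUP. Applying the construction to the deterministic machine that asks whether $x\in L$ gives a normal program that decides $L$. Conversely, a normal program of polynomial model-size has exactly one certificate for each input. This certificate is a unique witness for the answer, whichever the answer is. ∎

**Proof of Corollary 1.**

(1) If P = UP ∩ coUP, then the oracle in Theorem 2(c) can be simulated, and Theorem 1 gives a negation-free program.

Conversely, let $L\in$ UP ∩ coUP. By Theorem 2, the point masses on the characteristic function of $L$ are generated by a program of polynomial model-size. If a stratified such program generates them, then Theorem 1 gives a polynomial-time sampler that is correct on every sequence of rolls. Fixing the rolls shows that $L\in$ P.

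(2) Suppose that UP ∩ coUP ⊆ BPP. The sampler in the proof of Theorem 2 produces $M_\sigma$. Simulate its oracle with small total error, run it a constant number of times, and return the fraction of runs in which the atom is true.

Conversely, take the normal program constructed above for $L\in$ UP ∩ coUP. Compute $t$ by running $\mathcal A$ on $x$. The probability of $out(1^t,1)$ is 1 if $x\in L$ and 0 otherwise, so estimating it decides $L$ with bounded error. ∎

## Appendix D. Proof of the Sampling Theorems (Section 7)

**Proof of Theorem 3.** Fix $x$ and write $N=\|M_\sigma\|$. Almost surely $\sigma$ contains exactly one certificate, and its size is $N$.

*The oracle.* Given $s\ge|x|$, call a ground instance *short* if its name has at most $h(s)$ bits. A Boolean circuit $F$ describes a selection $\sigma_F$ as follows. On a short instance, it chooses the head whose index $F$ computes from the name. On other instances, or if the index is invalid, it chooses the first head. Define

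$$B=\{(x,1^s,F,u):\ \sigma_F \text{ contains a certificate of size at most } s \text{ whose code begins with } u\}.$$

By Lemma 1(1), a proposed certificate can be checked in polynomial time. By Lemma 1(3), there is at most one, whatever $F$ is. So $B\in$ UP. A prefix search with $B$ finds the certificate or reports that there is none.

*Random circuits.* Let $d$ be a common denominator of the annotations, and write $d=\pi_1\cdots\pi_k$ as a product of primes. For each factor $\pi_j$, independently, choose a uniformly random polynomial of degree less than $h(s)$ over the field with $\pi_j^{h(s)+1}$ elements. For a fixed prime, this field can be constructed in deterministic time polynomial in $h(s)$ (Shoup 1990).

Embed the short names injectively in each field. Evaluate each polynomial at a name, and keep the first coordinate of its value over the prime field. The resulting $k$-tuple is uniform on a set with $d$ elements. By interpolation, the tuples for any $h(s)$ distinct names are independent (Joffe 1974).

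Map the tuples to heads in the proportions given by the annotations, and overwrite the result with $\rho$ wherever $\rho$ is defined. This gives a random circuit $F$, constructible in time polynomial in $s$ and the size of $\rho$.

*The sampler.* Let $s_0=|x|+1$, so that $s_0\le N$. To carry out step 1 of a reading round, try the *scales* $s=s_0,2s_0,4s_0,\dots$ in turn. At each scale, draw a fresh circuit $F$ and search for a certificate of size at most $s$ contained in $\sigma_F$. Use the first certificate found. It involves only short instances, and so is compatible with $\rho$.

*One round.* Let $\mathcal F_i$ be the history before round $i$, and suppose that this round takes place. Given $\mathcal F_i$, the selection $\sigma$ agrees with $\rho$, and its other choices are still independent with their original distributions.

A certificate of size at most $s$ involves at most $h(s)$ instances, all short. It is therefore contained in $\sigma_F$ and in $\sigma$ with the same conditional probability. By Lemma 1(3), the events for different certificates are disjoint. Summing over them, a trial at scale $s$ succeeds with probability $\Pr[N\le s\mid\mathcal F_i]$.

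Let $s_i$ be the last scale tried in round $i$. For every scale $s$ we obtain

$$\Pr[s_i>s\mid\mathcal F_i]\ \le\ \Pr[N>s\mid\mathcal F_i]+2^{-s}.\tag{D1}$$

The term $2^{-s}$ is not needed here, and is included for the proof of Theorem 4.

The right side tends to 0, so each round ends almost surely. By Lemma 2, the number $r$ of rounds is at most $h(N)+1$, and the output is $M_\sigma$. This proves termination and exactness.

For any integer $a\ge1$, summing (D1) over the scales gives

$$\mathbb E[s_i^a\mid\mathcal F_i]\ \le\ s_0^a+\sum_s(2s)^a\big(\Pr[N>s\mid\mathcal F_i]+2^{-s}\big)\ \le\ c_1\,\mathbb E[N^a\mid\mathcal F_i],\tag{D2}$$

where $c_1$ depends only on $a$. Here we use $s_0\le N$, the bound $\sum_{s<N}(2s)^a\le2(2N)^a$ for a sum over scales, and the convergence of $\sum_s(2s)^a2^{-s}$.

*Total time.* The number of trials, the size of $\rho$ and the cost of each trial are all polynomial in $\sum_{i\le r}s_i$. So the running time is at most $c_0\big(\sum_{i\le r}s_i\big)^a$ for some constants $c_0$ and $a$. Since $\sum_i i^{-2}<2$, we have

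$$\Big(\sum_{i\le r}s_i\Big)^a\le\Big(2\max_{i\le r}i^2s_i\Big)^a\le2^a\sum_{i\ge1}i^{2a}\,s_i^a\,\mathbf 1_{\{r\ge i\}}.$$

The event $\{r\ge i\}$ is determined by $\mathcal F_i$. By (D2), the expected running time is therefore at most

$$c_0c_12^a\,\mathbb E\Big[N^a\sum_{i\le r}i^{2a}\Big]\ \le\ c_0c_12^a\,\mathbb E\big[N^a(h(N)+1)^{2a+1}\big]\ \le\ c\,\mathbb E[N^c]$$

for a suitable constant $c$. ∎

**Proof of Theorem 4.**

*Upper bounds.* Suppose that P = UP, and let $T$ be normal. There is only one selection, and the language $B$ above is in P. Try the scales in turn until the certificate is found. This happens at a scale below $2N$, so the time is polynomial in $N$.

Suppose that UP ⊆ RP. In the sampler of Theorem 3, replace the oracle by a randomized algorithm for $B$. Amplify it so that the entire search at scale $s$ errs with probability at most $2^{-s}$, which costs only a polynomial factor. Check every certificate found, including its size and its containment in $\sigma_F$, and count a failed check as an unsuccessful trial.

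Errors can now only postpone success. So Lemma 2 still applies, inequality (D1) still holds, and the rest of the proof is unchanged.

*Lower bounds.* Let $L\in$ UP, with an unambiguous verifier $R$ whose witnesses have a fixed polynomial length. Take $\mathcal S(x)=x$ and let $g$ be the constant 1.

By Lemma 3, $T(\mathcal S,R,g)$ is normal and acyclic, has no local variables, and has a finite two-valued model on every input. Moreover, $out(1^t,1)$ is true if and only if $x\in L$, and in that case the model has size at most $p(|x|)$. The number $t$ is computable from $x$ in polynomial time.

Suppose that a deterministic algorithm computes the model in time $cN^c$. Run it for $c\,p(|x|)^c$ steps, and accept if it halts with $out(1^t,1)$ true. This decides $L$, so $L\in$ P.

Suppose instead that an exact sampler without an oracle has expected time at most $cN^c$. The program is normal, so whenever the sampler halts, it outputs the model. Run it for $2c\,p(|x|)^c$ steps, and accept under the same condition. If $x\notin L$, we never accept. If $x\in L$, we accept with probability at least $1/2$, by Markov's inequality.

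The die can be simulated with coins by rejection sampling. We abort and reject if the simulation takes too long, which can be arranged to happen with probability at most $1/6$. Repeating the whole test twice shows that $L\in$ RP. ∎
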